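# A Rank Condition for Covariance Changes with Many Simultaneous Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment on $t$ variables of a linear system may alter their mechanisms and confounding while preserving the error covariance of the other $d$ variables. We determine when experiments on a known target set identify the joint causal response, whatever they do to the covariance among the targets. The necessary and sufficient condition is a strict Hall inequality for the cross-covariance changes. It requires $d>t$, and two experiments with a control can then satisfy it for any $t$. Under this condition, a fixed-point iteration recovers the response without genericity or a warm start. For Gaussian samples with a known covariance bound, we give polynomial-time confidence sets and edge certificates that remain valid when the condition fails. With a fixed margin, a fixed number of experiments and $n\gg t+d$ rows per experiment, the confidence radius has the minimax order $\sqrt{(t+d)/n}$. Weakening the Hall inequality by any constant factor makes compatibility NP-hard. When $t\ge d$, local identification and a spectral condition on the cross-covariance changes still give a computable finite list of responses. Such a list can need $2^{t/d}$ members.

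## 1 Introduction

A targeted experiment leaves the equations of the untargeted variables intact. Li [1] showed that this fact is informative under arbitrary confounding. With one target, an informative covariance contrast leaves at most two response columns. That paper uses acyclicity to select among the columns and builds finite-sample edge certificates. Its arguments start from a rank-two factorization that is specific to one target.

We ask what replaces that factorization when many variables are targeted together. Mean-shift instruments have a classical theory, consisting of a rank condition, a computable estimator and inference that is robust to weak identification. They need at least as many instruments as targets. Covariance contrasts supply more equations, but these are quadratic and can have distant solutions.

We develop the corresponding theory for covariance changes in three steps. First, an exact rank condition characterizes identification uniformly over the targets' own covariances. Its counting requirement is that untargeted variables outnumber targets. Second, the same condition gives global recovery, and a margin in it gives confidence sets of optimal order. Third, we describe what lies beyond the condition: NP-hardness in general, and finite lists when the cross-covariance changes are sufficiently varied.

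## 2 Model and related work

Let $X=BX+\epsilon$ in $\mathbb R^p$, with $B$ zero on the diagonal and $W=I-B$. Split the coordinates into $t\ge1$ known targets $J$ and $d=p-t\ge1$ others $U$. Assume that $W$ and $W_{UU}$ are invertible, as they are for every DAG. A control cell and $m$ experimental cells have positive-definite covariances $\Sigma_0,\ldots,\Sigma_m$. The contrasts $S_g=\Sigma_g-\Sigma_0$ satisfy

$$[WS_gW^\top]_{UU}=0.\tag{1}$$

For $t=1$ this is the restriction of [1]. It involves only the rows in $U$, so an experiment may replace the target equations arbitrarily.

The *response* $\Theta=W_{UU}^{-1}B_{UJ}$ is the effect on $X_U$ of setting $X_J$. By (1), the residual $R=X_U-\Theta X_J$ has the same covariance in every cell. Call any matrix with this property a *compatible response*. Each one is realized by the DAG whose only nonzero block is $B_{UJ}=\Theta$. Define the *cross blocks* and *target blocks*

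$$K_g=\operatorname{Cov}_g(X_J,R)-\operatorname{Cov}_0(X_J,R),\qquad D_g=(S_g)_{JJ}.$$

Equivalently, the contrasts vanish as quadratic forms on $V=\{(-\Theta^\top y,y):y\in\mathbb R^d\}$, the row space of $W_{U,:}$. Let $P$ project orthogonally onto $V$, and put $Q=I-P$ and $C_g=S_gP=QS_gP$. Since $S_g(-\Theta^\top y,y)=(K_gy,\Theta K_gy)$, the map $C_g:V\to V^\perp$ is $K_g$ in other bases. We measure error through $P$. Two responses satisfy

$$\|\Theta'-\Theta\|\le(1+\|\Theta\|^2)^{1/2}(1+\|\Theta'\|^2)^{1/2}\|P'-P\|.$$

The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms. Write $\operatorname{av}$ for the average over $g=1,\ldots,m$, and $\Phi(Y)=\operatorname{av}S_gYS_g$. Hats denote quantities formed from symmetric estimates $\widehat S_g$. Unless stated otherwise, $c>0$ and implicit constants are absolute. Running times count convex programs and eigendecompositions as polynomial-time operations.

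Identification from second-moment changes has a long econometric history [2, 3]. Invariant prediction [4] and Causal Dantzig [5] treat one response equation, and the latter assumes additive interventions. The multi-target results of [6, 7] use interventions that cut the incoming edges of their targets.

Finding $V$ is also the covariance form of stationary subspace analysis [8, 9]. The closest identification theorem is due to Király and Larsen [10]. For $m\ge2$ and generic complex contrasts, they prove uniqueness exactly when $m(d+1)>2t$. Their genericity includes the target blocks, and their dimension argument gives no algorithm or error bound. The Kipnis–Shamir attack [11] solves a related balanced problem over finite fields.

Several tools are inherited. Hall inequalities for subspaces come from noncommutative rank and operator scaling [12, 13], whose algorithms offer another route to $V$ on exact input. The equivalence of (b) and (c) in Theorem 1 is a form of the stability correspondence in [14]. Iteration (5) comes from [15]. It is used in [16] to compute noncommutative rank, with an exponential general bound on its length. Our contributions are the identification equivalence, the convergence and stability bounds under noise, the certificates, and the results beyond the rank condition.

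Hardt and Moitra [17] give an analogous tractability boundary for robust subspace recovery. Section 6 borrows the semirandom viewpoint of [18, 19], subspace enumeration [20], and Cauchy–Schwarz and moment arguments of the kind used by Pisier [21].

**Table 1. Results and their assumptions.**

| Result | Assumptions beyond (1) | Location |
|---|---|---|
| Uniqueness for all target blocks | Equivalent to rank condition (3) | Theorem 1 |
| Global recovery | Rank condition | Theorem 2 |
| NP-hardness | Rank condition weakened by a constant factor | Proposition 2 |
| Valid confidence sets and edges | Gaussian cells, known covariance bound | Theorem 3, Corollary 2 |
| Optimal radius | Also fixed margin and $m$, with $n\gg p$ | Theorem 3 |
| Finite response list | Bounded contrasts, conditions (7)–(8) | Theorem 4 |

## 3 Response alternatives and the rank condition

### 3.1 All compatible responses

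For a subspace $L\subseteq\mathbb R^t$, put $\mathcal N(L)=\sum_gK_g^\top L\subseteq\mathbb R^d$.

**Proposition 1. Complete response alternatives.** Let $E\in\mathbb R^{t\times d}$ have column space $L$, row space $N$ and pseudoinverse $E^+$. Then $\Theta-E^\top$ is compatible exactly when $\mathcal N(L)\subseteq N$ and

$$P_L\{D_g+K_gE^++(K_gE^+)^\top\}P_L=0\quad\text{for all }g,\tag{2}$$

where $P_L$ is the orthogonal projector onto $L$.

**Proof.** The new residual is $R+E^\top X_J$, with covariance contrast

$$E^\top K_g+K_g^\top E+E^\top D_gE.$$

This symmetric matrix annihilates $N^\perp=\ker E$ exactly when $K_g^\top L\subseteq N$. In that case it vanishes exactly when its congruence by $E^+$ vanishes, which is (2). ∎

For $t=m=1$ and $K_1\ne0$, a nonzero $E$ has both $L$ and $N$ forced. Equation (2) then has at most one solution. This recovers the two-candidate bound of [1].

### 3.2 Identification for every target block

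The *rank condition* is

$$\dim\mathcal N(L)>\dim L\quad\text{for every nonzero subspace }L\subseteq\mathbb R^t.\tag{3}$$

It implies $d>t$ and is unchanged when $C_g$ replaces $K_g$.

To quantify it, let $Y$ be symmetric and supported on $V$. Then $\Gamma=\Phi(Y)=\operatorname{av}C_gYC_g^\top$ is supported on $V^\perp$. Take inverses on these supports. For $\delta,\gamma\in(0,1)$, call $Y$ a *$(\delta,\gamma)$-witness* if

$$\gamma P\preceq Y\preceq P,\qquad\Gamma\succeq\gamma Q,\qquad\operatorname{av}C_g^\top\Gamma^{-1}C_g\preceq(1-\delta)Y^{-1}.\tag{4}$$

The last inequality says that no residual direction has full leverage when the residuals serve as instruments. The contrasts have *margin $\gamma$ at $V$* if a $(\gamma,\gamma)$-witness exists. Multiplying the last inequality by $Y$ on both sides and taking a Schur complement makes (4) a semidefinite feasibility problem.

**Theorem 1. Rank condition.** Fix $\Theta$ and $K_1,\ldots,K_m$. The following are equivalent.

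- (a) In every family of positive-definite covariances satisfying (1) with this response and these cross blocks, $\Theta$ is the only compatible response.
- (b) Condition (3) holds.
- (c) A witness exists.

When they hold, there is a witness with $\delta=1/(t+2)$ and some $\gamma>0$.

**Proof.** The spaces $L$ and $N$ in Proposition 1 have equal dimension, so (b) implies (a).

Suppose (b) fails at $L$. If $\dim L>d$, replace $L$ by a $d$-dimensional subspace. Choose $N\supseteq\mathcal N(L)$ with $\dim N=\dim L$, and choose $E$ with these row and column spaces. Set $D_g=-K_gE^+-(K_gE^+)^\top$. Taking a large multiple of $I$ as the control covariance of $(X_J,R)$ makes every cell positive definite. Proposition 1 gives a second response, so (a) fails.

Given a witness, put $\bar C_g=\Gamma^{-1/2}C_gY^{1/2}$. Then $\operatorname{av}\bar C_g\bar C_g^\top=Q$ and $\operatorname{av}\bar C_g^\top\bar C_g\preceq(1-\delta)P$. For $L\subseteq V^\perp$ and $N=\sum_g\bar C_g^\top L$,

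$$\dim L=\operatorname{av}\|P_L\bar C_gP_N\|_F^2\le(1-\delta)\dim N.$$

Thus (c) implies (b). Appendix A constructs the stated witness from (b). ∎

### 3.3 A graphical form

Suppose that in cell $g$ we have $X_J=A_gH+\epsilon'_g$ and $R=\Lambda H+\epsilon''$. The hidden causes $H$ and the two noise vectors are mutually uncorrelated. The covariances of $H$ and $\epsilon''$ are fixed, that of $H$ is nonsingular, and $\Lambda$ has full column rank. A bipartite graph between targets and hidden causes specifies which entries of $A_g-A_0$ may be nonzero.

**Corollary 1. Two experiments under sparse confounding.** Let $m\ge2$. If every nonempty set of targets has more neighbors than members, then (3) holds for almost every choice of loading changes. Otherwise it holds for none.

Appendix A gives the proof. In this model, additional confounders help identification.

## 4 Global recovery and its computational boundary

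For $\eta>0$, iterate

$$Y_0=I,\qquad Y_{k+1}=\{I+\eta^{-2}\widehat\Phi(Y_k)\}^{-1}.\tag{5}$$

Each step costs $O(mp^3)$ operations. Let $\widehat P$ project onto the top $d$ eigenvectors of the last iterate.

**Theorem 2. Recovery from a fixed starting point.** Suppose $\|S_g\|\le1$, a $(\delta,\gamma)$-witness exists, and $\|\widehat S_g-S_g\|\le\varepsilon$ for every $g$. If $10\varepsilon/\delta\le\eta\le1$ and $k\ge3+(4/\delta)\log(3/\eta^2)$, then

$$\|\widehat P-P\|\le\frac{5\eta}{\delta\gamma}.$$

With exact contrasts, every instance satisfying (3) is therefore solved to accuracy $\zeta<1$ in $O(t\log\{2t/(\gamma\zeta)\})$ iterations. Here $\gamma$ comes from Theorem 1, applied after scaling the contrasts to norm at most one.

**Proof.** Put $\theta=\varepsilon/\eta\le\delta/10$ and $\mathcal T(Y)=I+\eta^{-2}\Phi(Y)$. For $0\preceq Y\preceq I$,

$$x^\top\mathcal T(Y)x=\|x\|^2+\eta^{-2}\operatorname{av}\|Y^{1/2}S_gx\|^2.$$

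Replacing $S_g$ by $\widehat S_g$ changes the square root by at most $\theta\|x\|$. Hence

$$(1-\theta)^2\mathcal T(Y)\preceq\widehat{\mathcal T}(Y)\preceq(1+\theta)^2\mathcal T(Y).$$

Every iterate satisfies $0\prec Y_k\preceq I$. Let $Y_*$ be the witness, let $\Gamma=\Phi(Y_*)$, and let $b_k$ be the least positive number with $Y_k\succeq Y_*/b_k$. Monotonicity of $\Phi$ gives

$$Y_{k+1}\preceq(1-\theta)^{-2}(P+b_k\eta^2\Gamma^{-1}).\tag{6}$$

Now use $P\Phi(P)P=0$, the last inequality in (4), and $P\preceq Y_*^{-1}$. They give

$$PY_{k+2}^{-1}P\preceq\left\{(1+\theta)^2+\frac{(1+\theta)^2}{(1-\theta)^2}(1-\delta)b_k\right\}Y_*^{-1}.$$

Every $M\succ0$ satisfies $M^{-1}\succeq(PMP)^{-1}$, with the second inverse taken on $V$. To see this, restrict the maximum in $x^\top M^{-1}x=\max_y(2x^\top y-y^\top My)$ to $y\in V$. Since $(1+\theta)^2/(1-\theta)^2\le1+5\theta$ for $\theta\le1/10$, we obtain

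$$b_{k+2}\le\tfrac32+(1-\delta/2)b_k.$$

The initial values satisfy $b_0\le1$ and $b_1\le3/\eta^2$. For the stated $k$, both $b_k$ and $b_{k-1}$ are therefore at most $4/\delta$.

The $d$th largest eigenvalue of $Y_k$ is thus at least $\delta\gamma/4$, so $Y_k\succeq(\delta\gamma/4)\widehat P$. By (6), $\|QY_kQ\|\le5\eta^2/(\delta\gamma)$. Consequently

$$\|\widehat P-P\|^2=\|Q\widehat PQ\|\le20\eta^2/(\delta\gamma)^2.\qquad∎$$

The factor one in (3) is also a computational boundary.

**Proposition 2. Hardness below the rank condition.** Fix $\xi\in(0,1)$. Given rational covariances and a target set, it is NP-hard to distinguish the following cases.

- No response is compatible.
- Some compatible response has $\dim\mathcal N(L)\ge(1-\xi)\dim L$ for every $L$.

Appendix B gives the reduction, in which $m$ grows with $p$.

## 5 Simultaneous finite-sample certificates

### 5.1 Excluding distant responses

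A confidence set must account for every compatible response. One witness controls all of them.

**Lemma 1. Global stability.** Suppose $\|S_g\|\le1$, $PS_gP=0$, and the margin at $V$ is $\gamma$. If a rank-$d$ orthogonal projector $P'$ has $\|P'S_gP'\|\le\varepsilon$ for all $g$, where $0<\varepsilon<\gamma^4/32$, then $\|P'-P\|\le4\varepsilon/\gamma^3$.

**Proof.** Put $T=Y^{1/2}+\Gamma^{-1/2}$ and $\bar S_g=TS_gT$. Both $T$ and $T^{-1}$ have norm at most $\gamma^{-1/2}$. Thus $\|\bar S_g\|\le1/\gamma$, and the compression of $\bar S_g$ to $\bar V=T^{-1}\operatorname{range}P'$ has norm at most $\varepsilon/\gamma$. Its cross block is the $\bar C_g$ of Theorem 1.

Principal angles give orthonormal bases $v_1,\ldots,v_d$ of $V$, $u_1,\ldots,u_t$ of $V^\perp$, and $v'_j=c_jv_j+s_ju_j$ of $\bar V$, with $c_j,s_j\ge0$. For $j>t$ set $s_j=0$ and $u_j=0$.

Let $\tau=4\varepsilon/\gamma^2$, and suppose $\mathcal I=\{i:s_i\ge\tau\}$ is nonempty. Put $w_{ij}=\operatorname{av}(u_i^\top\bar S_gv_j)^2$. Rows $i\le t$ of this array sum to one, and its columns sum to at most $1-\gamma$. Define $a,b\in[0,1]$ by

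$$a^2=\frac1{|\mathcal I|}\sum_{i\in\mathcal I,\,j\notin\mathcal I}w_{ij},\qquad b^2=\frac1{|\mathcal I|}\sum_{i\in\mathcal I,\,j\notin\mathcal I}w_{ji}.$$

Subtracting the column sums over $\mathcal I$ from the row sums gives $a^2-b^2\ge\gamma$. Hence $a-b\ge\gamma/2$.

For $i\in\mathcal I$ and $j\notin\mathcal I$, expand $v_i'^\top\bar S_gv'_j$ and divide by $s_i$. This gives

$$(1-\tau)|u_i^\top\bar S_gv_j|\le|u_j^\top\bar S_gv_i|+\tau|u_i^\top\bar S_gu_j|+\tau^{-1}|v_i'^\top\bar S_gv'_j|.$$

Take Euclidean norms, averaging over $g,i$ and summing over $j$. Then

$$a-b\le2\tau/\gamma+\varepsilon/(\gamma\tau)<\gamma/2,$$

a contradiction. Every $s_i$ is therefore below $\tau$. Since $T$ commutes with $Q$, undoing it gives $\|QP'\|\le\tau/\gamma$. ∎

### 5.2 Confidence sets

Suppose the cells are independent, each has $n$ independent Gaussian rows, and the units are such that $\Sigma_g\preceq I$. Use centered sample covariances and put

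$$\varepsilon=6\,\frac{\sqrt p+\sqrt{2\log\{2(m+1)/\alpha\}}}{\sqrt{n-1}}.$$

For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt N\pm(\sqrt p+u)$, except with probability $2e^{-u^2/2}$ [22]. If $\varepsilon\le1$, it follows that $\max_g\|\widehat S_g-S_g\|\le\varepsilon$ with probability at least $1-\alpha$.

**Algorithm 1. Response certificate.**

1. Receive a trial margin $\gamma$. Put $\eta=10\varepsilon/\gamma$ and $\gamma'=\gamma/8$. Return unresolved if $\eta>1$.
2. Compute $\widehat P$ as in Theorem 2, with $\delta=\gamma$.
3. Put $e=\varepsilon+\max_g\|\widehat P\widehat S_g\widehat P\|$ and $\widetilde S_g=(\widehat S_g-\widehat P\widehat S_g\widehat P)/2$.
4. Check that $e<\gamma'^4/16$ and that the $\widetilde S_g$ have margin $\gamma'$ at the range of $\widehat P$.
5. If both checks pass, return $\widehat P$ and the radius $r=2e/\gamma'^3$. Otherwise return unresolved.

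**Theorem 3. Validity and sample order.** Under this sampling model, the following hold.

- (a) With probability at least $1-\alpha$, simultaneously for all trial margins, any returned operator-norm ball contains the projector of every compatible response. No rank condition is assumed.
- (b) If the contrasts have margin $\gamma$ and $\varepsilon\le c\gamma^7$, then on the same event the trial margin $\gamma$ returns $r=O(\varepsilon/\gamma^6)$.
- (c) Take any instance with margin $\gamma$ and covariance spectra in $[1/4,1]$. Every estimator of $P$ has error at least $c\min\{1,\sqrt{p/(mn)}\}$, with probability at least $1/2$, at some orthogonal rotation of that instance.

For (a), the matrices $\widetilde S_g$ vanish as forms on the range of $\widehat P$. On the sampling event they are within $e/2$ of $S_g/2$. When the checks pass, their norms are at most one, and every compatible $P'$ has $\|P'\widetilde S_gP'\|\le e/2$. Lemma 1 applies with $\widehat P$ as its center. Appendix C proves (b) and (c).

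The margin need not decay with dimension. For $\Theta=0$, $d=2t$, $K_1=\frac14[I\ 0]$ and $K_2=\frac14[0\ I]$, the witness $Y=P$ gives margin $1/16$ for every $t$.

### 5.3 Direct edges

Suppose several target sets $J_a$ share one $B$, and divide $\alpha$ among their certificates. For a node $w$, let $\mathcal A$ index the resolved sets that omit $w$. Put $\bar r^2=\sum_{a\in\mathcal A}r_a^2$. Report $u\to w$ when

$$\min_{\|x\|=1,\ x_u=0}\ \sum_{a\in\mathcal A}\|\widehat Q_ax\|^2>\bar r^2.$$

This is one eigenvalue computation, and it needs no parent bound or causal order.

**Corollary 2. Simultaneous edge control.** With probability at least $1-\alpha$, every reported edge occurs in every compatible $B$. On the same event, if the sets in $\mathcal A$ cover all nodes other than $w$, every edge with $|B_{wu}|>2\bar r\|W\|^2\|W^{-1}\|$ is reported.

**Proof.** Row $w$ of any compatible $W$ lies in its $V_a$ for each $a\in\mathcal A$. If its $u$ entry is zero, the normalized row makes the minimum at most $\bar r^2$.

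For power, write a unit vector with $x_u=0$ as $W^\top y$. Its distance from the line through row $w$ is at least $|B_{wu}|/\|W\|$ and at most $\|W\|\|y_{-w}\|$. Also $\|Q_ax\|\ge\|y_{J_a}\|/\|W^{-1}\|$. Coverage gives $(\sum_a\|Q_ax\|^2)^{1/2}>2\bar r$. Replacing $Q_a$ by $\widehat Q_a$ loses at most $\bar r$. ∎

Coverage for every $w$ is the pair condition of [6].

## 6 Finite response lists when targets are not a minority

For $t\ge d$, Theorem 1 shows that no condition on the cross blocks can ensure uniqueness. Such a condition can still place the response in a computable list.

Let $0<s\le1\le\kappa$. Call a compatible response *$(s,\kappa,\lambda)$-regular* if it has two properties. The first is first-order local identification:

$$\operatorname{av}\|C_g^\top E+E^\top C_g\|_F^2\ge s\|E\|_F^2\quad\text{whenever }E=QEP.\tag{7}$$

The second requires a random $p\times p$ matrix $G$ with

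$$\mathbb E\langle G,M\rangle^2\le\frac\kappa p\|M\|_F^2\ \text{ for all }M,\qquad\|\operatorname{av}C_g\otimes C_g-\mathbb E\,G\otimes G\|\le\lambda.\tag{8}$$

Thus the cross blocks spectrally resemble a distribution with no dominant direction. Neither property involves the target blocks.

**Theorem 4. List recovery with arbitrary bounded target blocks.** Put $\beta=\{s^2/(1800\kappa)\}^2$ and $\xi=s\beta/300$. Suppose $\|S_g\|\le1$ and $\|\widehat S_g-S_g\|\le\varepsilon$, where $0<\varepsilon\le\xi^2$. An algorithm returns at most $N=\exp\{\operatorname{poly}(\kappa/s)\}$ rank-$d$ projectors in time $N\operatorname{poly}(p,m,\log(1/\varepsilon))$. For every $(s,\kappa,\xi^2)$-regular compatible response, some listed projector satisfies

$$\|\widehat P-P\|_F=O(s^{-3/2}\varepsilon\sqrt d).$$

A convex program finds a space of bounded dimension that nearly contains $\Phi(P)$ for every regular $P$. A net in this space supplies starting points for projected gradient descent. Appendix D gives the algorithm and proof.

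**Proposition 3. Few experiments and unavoidable lists.**

- (a) Let $C_g=MG_gM'$, where the $t\times d$ matrices $G_g$ have independent $N(0,1/p)$ entries. Let the fixed maps $M:\mathbb R^t\to V^\perp$ and $M':V\to\mathbb R^d$ have singular values in $[\mu,1]$. If $m\ge c^{-1}(p/d)^2$, the response is $(\mu^6d/p,\,1,\,O(m^{-1/2}))$-regular with probability at least $1-4e^{-p}$.
- (b) For every integer $k\ge2$ and every $\lambda>0$, some instance with $p=kd$ and $\|S_g\|\le1$ has at least $2^{t/d}$ compatible responses that are all $(c/k,1,\lambda)$-regular.

In case (a), $O(\{p/(\mu^6d)\})^{20}$ experiments suffice for Theorem 4. For fixed $\mu$ and bounded $t/d$, both this number and the list size are independent of $p$. The target blocks may be chosen after the cross blocks, subject to $\|S_g\|\le1$. Part (b) shows that the list size must grow at least exponentially in $\kappa/s$. Appendix E proves both parts.

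## 7 Discussion

Untargeted variables can supply the identifying information that would otherwise require more experiments. One inequality on the cross-covariance changes characterizes uniform identification and gives an efficient algorithm. Its quantitative form can be certified from samples.

The necessity in Theorem 1 is uniform over target blocks. A particular instance can be identified although (3) fails, for example through pure variance increases, and Algorithm 1 does not use that information. The powers of $\gamma$ and the dependence on $m$ are not optimized. The constants in Theorem 4 are too large for practical use, and the exact growth of the list size remains open.

## A Witness construction and the graphical criterion

**Completion of Theorem 1.** Assume (3). Compactness of Grassmannians gives an instance-dependent $c_0>0$ with the following property. For any $L\subseteq V^\perp$ and $N\subseteq V$ of equal positive dimension, some unit $x\in L$ has

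$$\operatorname{av}\|(P-P_N)C_g^\top x\|^2\ge c_0.$$

Let $Y\succ0$ on $V$ have eigenvalues $y_1\ge\cdots\ge y_d$. For $1\le\ell\le t$, take $N$ to be spanned by its last $\ell$ eigenvectors. Then $Y\succeq y_{d-\ell}(P-P_N)$. By Courant–Fischer, the $\ell$th smallest eigenvalue of $\Gamma$ on $V^\perp$ is at least $c_0y_{d-\ell}$.

Put $\rho=(t+1)/(t+2)$ and $\phi(Y)=\rho\log\det Y-\log\det\Gamma-\operatorname{tr}Y$. Since $\rho-(1-\rho)t=1/(t+2)$,

$$\phi(Y)\le-t\log c_0+\frac{\log y_d}{t+2}+\rho\sum_{i<d-t}\log y_i-\sum_iy_i.$$

The right side tends to $-\infty$ when $y_d\to0$ or $y_1\to\infty$. Hence $\phi$ has an interior maximum, at which

$$\rho Y^{-1}=P+\operatorname{av}C_g^\top\Gamma^{-1}C_g.$$

This gives the last inequality in (4), which is invariant under scaling $Y$. Scale so that $Y\preceq P$, and take $\gamma$ small enough. ∎

**Proof of Corollary 1.** We have $K_g^\top=\Lambda\operatorname{Cov}(H)(A_g-A_0)^\top$, so it suffices to check (3) for $A_g-A_0$. A set of targets with too few neighbors spans a violating subspace.

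Otherwise, Hall's theorem matches the targets to distinct hidden causes. List these causes first, and choose $A_1-A_0=[I\ 0]$ and $A_2-A_0=[F\ F']$. A violating real or complex subspace must satisfy $F^\top L\subseteq L$ and $F'^\top L=0$. No such nonzero subspace exists if $(F,F')$ is controllable.

Lin's theorem [23] says that a pair with independent free entries is generically controllable if $[F\ F']$ has generic full row rank and every state is reachable from an input. The matching gives full row rank. An unreachable set of targets would have only its own matched causes as neighbors, contrary to the hypothesis.

Finally, existence of a complex violating pair $(L,N)$ is a Zariski-closed condition on the changes, because Grassmannians are projective. We have found a real point outside this set, so its real points have measure zero. ∎

## B Hardness

Take a vertex-cover instance with no isolated vertices, $q$ edges and budget $k$ at most its number of vertices. Put $\ell=\lceil1/\xi\rceil$ and subdivide each edge with $4\ell$ new vertices. Inserting two vertices into an edge raises the cover number by exactly one [24]. The new budget is therefore $t=k+2\ell q$.

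Let $p$ be the new number of vertices, and put $M_i=(1,i,\ldots,i^{p-1})^\top$. Declare the first $t$ coordinates to be targets. For each edge $ij$, use the contrast $M_iM_j^\top+M_jM_i^\top$. Take a large integer multiple of $I$ as control covariance. All entries have polynomial bit length.

If this form vanishes on $V$, then $M_i$ or $M_j$ belongs to $V^\perp$. The $M_i$ are independent, so a compatible response gives a cover of size at most $t$.

Conversely, extend an original cover of size $k$ as follows. From each covered endpoint, take every second vertex along its subdivided edge. Stop at the middle if the other endpoint is also covered. This gives a cover $T$ of size $t$.

Joining successive chosen vertices along each such path partitions $T$ into trees, each with more than $\ell$ vertices. Distinct tree edges correspond to distinct uncovered vertices. A proper subset of a tree's vertices meets at least as many edges as it has members, and the full set meets one fewer. Every $T'\subseteq T$ therefore has at least $(1-\xi)|T'|$ uncovered neighbors.

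Set $V^\perp=\operatorname{span}\{M_i:i\in T\}$. The top $t\times t$ Vandermonde minor is nonzero, so this defines a compatible response. In the basis $M_i$ and its dual, the nonzero cross blocks are the matrix units of the edges leaving $T$. Thus $\dim\mathcal N(L)$ is the number of uncovered neighbors of the coordinate support of $L$. This is at least $(1-\xi)\dim L$. ∎

## C Power and sample order

**Theorem 3(b).** Theorem 2 gives $r_0:=\|\widehat P-P\|\le50\varepsilon/\gamma^3$. Hence $e\le2\varepsilon+2r_0=O(\varepsilon/\gamma^3)$, and the first check passes for small $c$.

Rotation in the principal planes gives an orthogonal $T$ with $TPT^\top=\widehat P$ and $\|T-I\|\le\sqrt2r_0$. The cross blocks of $2T^\top\widetilde S_gT$ differ from $C_g$ by at most $\zeta=\varepsilon+3r_0=O(c\gamma^4)$.

Keep the original witness $Y$. Then $\Gamma$ changes by at most $3\zeta$, and the left side of the last inequality in (4) changes by $O(\zeta/\gamma^2)$. Since $Y^{-1}\succeq P$, the matrices $2\widetilde S_g$ have margin $\gamma/2$. Halving them divides $\Gamma$ by four and preserves the last inequality. The second check passes, and $r=O(\varepsilon/\gamma^6)$.

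**Theorem 3(c).** Here $d>p/2$ and $d\ge2$. Fix a unit $u\in V^\perp$ and a $c$-separated set of at least $e^d$ unit vectors $v\in V$. For each $v$, rotate all covariances by a small angle $\theta$ in the plane of $u,v$. Rotations preserve margins and spectra. Apart from finitely many $\theta$, all the rotated subspaces define responses.

The rotated projectors are at distance at least $\sin\theta\cos\theta\,\|v-v'\|$ from one another. The covariances differ by $O(\theta)$ in Frobenius norm, so the sample laws have pairwise KL divergence $O(mn\theta^2)$. Fano's inequality, with $\theta$ a small multiple of $\min\{1,\sqrt{d/(mn)}\}$, gives the claim. ∎

## D List recovery

Fix a regular response, with $\lambda=\xi^2$. In this appendix put $\Gamma=\Phi(P)$. Applying (7) to rank-one matrices gives $\Gamma\succeq(s/4)Q$. As operators in Frobenius norm, $\Phi$ and $\widehat\Phi$ are self-adjoint, with $\|\Phi\|\le1$, $\|\widehat\Phi\|\le2$ and $\|\widehat\Phi-\Phi\|\le3\varepsilon$.

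### D.1 Mixing for arbitrary target blocks

**Lemma 2.** Let $\Psi(M)=\Phi(PM)=\operatorname{av}C_gMS_g$. Its $r$th largest singular value satisfies $\tau_r^2\le\lambda+\kappa/\sqrt r$. Moreover,

$$\langle M',\Psi M\rangle^2\le\|M\|_F\|M'\|_F\Big(\lambda\|M\|_F\|M'\|_F+\frac\kappa p\|M\|_1\|M'\|_1\Big).\tag{9}$$

**Proof.** Stack $M_1,\ldots,M_r$ vertically as $\mathbf M$, with singular value decomposition $\sum_b\sigma_bu_bv_b^\top$. Do the same for primed matrices. Then

$$\sum_i\langle M'_i,\Psi M_i\rangle=\operatorname{av}\sum_{a,b}\sigma'_a\sigma_b\,\{u_a'^\top(I_r\otimes C_g)u_b\}\,(v_b^\top S_gv'_a).$$

Apply Cauchy–Schwarz with weights $\sigma'_a\sigma_b$. The sum of squares involving $S_g$ is $\langle|\mathbf M'|,\Phi|\mathbf M|\rangle$, where $|\mathbf M|=(\mathbf M^\top\mathbf M)^{1/2}$. It is at most $h:=\|\mathbf M\|_F\|\mathbf M'\|_F$.

Let $N=(\mathbf M\mathbf M^\top)^{1/2}$ have $p\times p$ blocks $N_{ij}$, and put $T=(\operatorname{tr}N_{ij})_{ij}\succeq0$. The other sum of squares is $\sum_{ij}\langle N'_{ij},\operatorname{av}C_gN_{ij}C_g^\top\rangle$. By (8), replacing the average by expectation over $G$ changes it by at most $\lambda h$. Writing $u_{b,i}$ for the blocks of $u_b$, the resulting expectation is

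$$\sum_{a,b}\sigma'_a\sigma_b\,\mathbb E\Big\langle G,\sum_iu'_{a,i}u_{b,i}^\top\Big\rangle^2\le\frac\kappa p\langle T',T\rangle.$$

Therefore

$$\Big(\sum_i\langle M'_i,\Psi M_i\rangle\Big)^2\le h\Big(\lambda h+\frac\kappa p\langle T',T\rangle\Big).$$

For $r=1$ this is (9).

Now let $M_i,M'_i$ be the top $r$ singular pairs of $\Psi$, so $h=r$. Since $N$ has rank at most $p$, $\operatorname{tr}T\le\sqrt{pr}$. For unit $x\in\mathbb R^r$,

$$x^\top T'x\le\sqrt p\,\|N'(x\otimes I)\|_F=\sqrt p\,\Big\|\sum_ix_iM'_i\Big\|_F=\sqrt p.$$

Thus $\langle T',T\rangle\le p\sqrt r$, and $(r\tau_r)^2\le r(\lambda r+\kappa\sqrt r)$. ∎

### D.2 Starting points

Put $r=\lceil\kappa^2/\xi^4\rceil$. If $r\ge p^2$, let $\mathcal U$ be the whole matrix space. Otherwise construct $\mathcal U$ as follows.

For $Y\succeq0$, define the positive semidefinite operator $\mathcal M_Y(M)=\widehat\Phi(Y\widehat\Phi(M))$, which is linear in $Y$. Let $\mathcal K$ consist of the $0\preceq Y\preceq I$ for which the top $r$ eigenvalues of $\mathcal M_Y$ sum to at most $12\xi^2r$. This set is convex and depends only on the data. It contains $P$, because

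$$\|\mathcal M_P-\Psi\Psi^*\|\le9\varepsilon,\qquad\sum_{i\le r}\tau_i^2\le\lambda r+2\kappa\sqrt r\le3\xi^2r.$$

Let $\bar Y$ maximize $\log\det(\xi^2I+Y)$ on $\mathcal K$, and put $H=\xi^2I+\bar Y$. First-order optimality gives

$$\|H^{-1/2}P\|_F^2=\operatorname{tr}(H^{-1}P)\le\operatorname{tr}(H^{-1}\bar Y)\le p.$$

The $r$th eigenvalue of $\mathcal M_H$ is at most $16\xi^2$. Let $\mathcal U$ be spanned by its top $r$ eigenvectors. The map $\mathcal B(M)=\widehat\Phi(H^{1/2}M)$ has $\mathcal B\mathcal B^*=\mathcal M_H$ and sends $H^{-1/2}P$ to $\widehat\Phi(P)$. Hence $\widehat\Phi(P)$ is within $4\xi\sqrt p$ of $\mathcal U$, and $\Gamma$ is within $5\xi\sqrt p$.

Take a grid that is a $\xi\sqrt p$-net of the ball of radius $\sqrt p$ in $\mathcal U$. It has $O(1/\xi)^r$ points. Since $\|\Gamma\|_F\le\sqrt p$, some grid point $\Gamma'$ has $\|\Gamma'-\Gamma\|_F\le6\xi\sqrt p$.

Let $\mathcal F=\{0\preceq Y\preceq I:\operatorname{tr}Y=d\}$ and $z(Y)=\operatorname{tr}(QY)$. On $\mathcal F$ we have $\|Y-P\|_F^2\le2z$. For each grid point, minimize $\langle\Gamma',Y\rangle$ over $\mathcal F$ to obtain a starting point. For the grid point above,

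$$(s/4)z\le\langle\Gamma,Y-P\rangle\le\langle\Gamma-\Gamma',Y-P\rangle\le6\xi\sqrt{2pz}.$$

Thus one starting point has $\sqrt z\le\beta\sqrt p/8$.

### D.3 Local geometry

On $\mathcal F$ put $f(Y)=\langle Y,\Phi Y\rangle=\operatorname{av}\|Y^{1/2}S_gY^{1/2}\|_F^2$. Expanding around $P$ gives $f\le4z$. Write $A=P-PYP$, $Z=QYQ$ and $E=QYP$. For $0\le a\le1$, define

$$Y_a=P+a(E+E^\top)+a^2(Z-A).$$

This matrix has trace $d$. It belongs to $\mathcal F$ because

$$\begin{aligned}Y_a&=(P+aQ)Y(P+aQ)+(1-a^2)A,\\I-Y_a&=(aP+Q)(I-Y)(aP+Q)+(1-a^2)Z.\end{aligned}$$

We claim that whenever $z\le\beta p$,

$$f(Y)\ge sz/4,\qquad f(Y_a)\le af(Y),\qquad\|Y_a-Y\|_F^2\le8(1-a)^2z.\tag{10}$$

The last bound follows by comparing blocks. For the others, $PS_gP=0$ gives

$$f(Y_a)=a^2f_2+a^3f_3+a^4f_4+a^4\langle Z,\Phi Z\rangle,$$

where $f_3=4\langle Z,\Psi(E^\top)\rangle$, $f_4=-2\langle Z,\Psi A\rangle$ and

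$$f_2=2\langle\Gamma,Z-EE^\top\rangle+\operatorname{av}\|C_g^\top E+E^\top C_g\|_F^2.$$

Since $Y\succeq Y^2$, we have $Z\succeq EE^\top$. Condition (7) then gives $f_2\ge sz/2$.

The matrices $A,Z,E$ have Frobenius norm at most $\sqrt z$. Also $\|Z\|_1=z$ and $\|A\|_1,\|E\|_1\le\sqrt{pz}$. By (9), the inner products in $f_3$ and $f_4$ have magnitude at most $z(\lambda+\kappa\sqrt\beta)^{1/2}\le sz/30$. As $\langle Z,\Phi Z\rangle\ge0$, we get $f(Y)\ge sz(1/2-6/30)$ and

$$af(Y)-f(Y_a)\ge a(1-a)(f_2-2|f_3|-3|f_4|)\ge0.$$

This proves (10).

### D.4 Descent

From each starting point, repeatedly replace $Y$ by the Frobenius projection $Y^+$ of $Y-\widehat\Phi(Y)/3$ onto $\mathcal F$. This point minimizes $2\langle\widehat\Phi Y,Y'-Y\rangle+3\|Y'-Y\|_F^2$ over $Y'\in\mathcal F$. Since $\|\widehat\Phi\|\le2$,

$$\widehat f(Y^+)+\|Y^+-Y\|_F^2\le\widehat f(Y')+5\|Y'-Y\|_F^2\quad\text{for all }Y'\in\mathcal F.\tag{11}$$

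The triangle inequality gives $|\widehat f^{1/2}-f^{1/2}|\le\nu:=\varepsilon\sqrt d$ on $\mathcal F$.

Follow the starting point identified in D.2. Taking $Y'=Y$ in (11) shows that $\widehat f$ never increases. Hence $\widehat f^{1/2}\le3\beta\sqrt p/8$ and $f^{1/2}\le\beta\sqrt p/2$ throughout. If $z\le\beta p$, then (10) improves this to $z\le\beta^2p/s\le\beta p/2$. One step changes $z$ by at most $\sqrt p\,\|Y^+-Y\|_F\le\beta p/2$. All iterates therefore satisfy $z\le\beta p$.

Now take $Y'=Y_{1-\theta}$ with $\theta=s/320$. Equations (10) and (11) give

$$\widehat f(Y^+)\le\{\sqrt{(1-\theta)f(Y)}+\nu\}^2+\theta f(Y)/2,$$

and hence

$$\widehat f(Y^+)^{1/2}\le(1-\theta/4)\widehat f(Y)^{1/2}+2\nu.$$

Initially $\widehat f\le2d$. After $\lceil(4/\theta)\log(1/\varepsilon)\rceil$ steps, $f^{1/2}=O(\nu/s)$. Thus $\|Y-P\|_F\le\sqrt{8f/s}=O(s^{-3/2}\nu)$. Output the nearest rank-$d$ projector, which at most doubles the error. The construction did not depend on the fixed response, so the list covers every regular one. This proves Theorem 4. ∎

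## E Gaussian cross blocks

**Proposition 3(a).** Let $H_g,H'_g$ be independent $p\times p$ matrices with independent $N(0,1/p)$ entries, and put $T=\sum_gH_g\otimes H'_g$. For a word $\mathbf g$ of length $2p$, let

$$w_{\mathbf g}=\mathbb E\operatorname{tr}(H_{g_1}^\top H_{g_2}\cdots H_{g_{2p-1}}^\top H_{g_{2p}}).$$

Wick's formula gives $0\le w_{\mathbf g}\le w:=\mathbb E\operatorname{tr}(H_1^\top H_1)^p$, and the Gaussian norm bound gives $w=O(1)^p$. Since $\sum_gH_g$ has the law of $\sqrt mH_1$, we have $\sum_{\mathbf g}w_{\mathbf g}=m^pw$. Therefore

$$\mathbb E\|T\|^{2p}\le\sum_{\mathbf g}w_{\mathbf g}^2\le m^pw^2=O(m)^p.$$

View $G_g$ as a corner of a square Gaussian matrix. By Jensen's inequality, subtracting an independent copy in place of the mean can only increase moments of the norm. Write the square matrix and its copy as $(H_g\pm H'_g)/\sqrt2$. The difference of their tensor squares is $H_g\otimes H'_g+H'_g\otimes H_g$. The same argument applies with one factor transposed.

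Markov's inequality now shows that $\operatorname{av}G_g\otimes G_g$ and $\operatorname{av}G_g^\top\otimes G_g$ are within $O(m^{-1/2})$ of their means, except with probability $2e^{-p}$. This proves (8) with $G$ distributed as $MG_1M'$.

The singular-value bound in Section 5.2, applied to the concatenated $G_g$, gives $\operatorname{av}G_gG_g^\top\succeq(d/p-6/\sqrt m)I$ except with probability $2e^{-p}$. Also $\mathbb E\,G_gF^\top G_g=F/p$. Hence, for all $t\times d$ matrices $F$,

$$\begin{aligned}\operatorname{av}\|G_g^\top F+F^\top G_g\|_F^2&=2\operatorname{av}\|G_g^\top F\|_F^2+2\langle F,\operatorname{av}G_gF^\top G_g\rangle\\&\ge\{2d/p-O(m^{-1/2})\}\|F\|_F^2\ \ge\ (d/p)\|F\|_F^2.\end{aligned}$$

Taking $F=M^\top EM'^{-1}$ and applying congruence by $M'$ gives (7) with $s=\mu^6d/p$.

**Proposition 3(b).** Let $G_a$ and $G_{ab}$ be independent standard Gaussian $d\times d$ matrices, and let $\bar G$ be the mean of $G_1,\ldots,G_k$. Define a symmetric matrix with $k\times k$ blocks by

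$$S_{aa}=\operatorname{sym}(G_a-\bar G),\qquad S_{ab}=-S_{ba}=\operatorname{skew}(G_{ab})/\sqrt k\quad(a<b).$$

It vanishes as a form on every $V_\sigma=\{\sigma\otimes x:x\in\mathbb R^d\}$ with $\sigma\in\{\pm1\}^k$. There are $2^{k-1}=2^{t/d}$ such subspaces.

The symmetric and skew parts of the block row sums are independent. Each has covariance $I-\mathbf1\mathbf1^\top/k$ across block indices. The row sums therefore have the joint law of $(G_a-\bar G)_a$. Thus the cross block of $\mu S/\sqrt d$ at $V_{\mathbf1}$ has the form in (a). The law of $S$ is invariant under conjugation by $\operatorname{diag}(\sigma)\otimes I$, so the same holds at every $V_\sigma$.

The diagonal blocks have norm $O(\sqrt d)$ with probability tending to one as $d\to\infty$. For a unit vector, the quadratic form of the off-diagonal part is Gaussian with variance at most $2/k$. A $1/4$-net of size $9^{kd}$ bounds that part by $O(\sqrt d)$ as well.

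Choose a small absolute $\mu$, then $m$ large, and then $d$ large. With positive probability, $m$ independent copies of $\mu S/\sqrt d$ have norm at most one and make every $V_\sigma$ regular. A generic rotation makes each $V_\sigma$ the subspace of a response. Taking $\Sigma_0=2I$ completes the construction. ∎
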